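# COMPATIBLE MEASURES AND MERGING OVER GROWING HORIZONS

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the log-likelihood ratio, assumed finite, of a true measure $\mu$ to a belief $\tilde\mu$ after $n$ discrete observations. Lehrer and Smorodinsky (1996) proved that if $L_n=o(n)$ almost surely, then forecasts made a fixed number of steps ahead are accurate outside a sparse set of dates. We allow any deterministic nondecreasing horizon $h_n$. Almost surely on the event $L_n\to\infty$, at most $(1+o(1))h_NL_N/\kappa(\varepsilon)$ of the first $N$ forecasts err by more than $\varepsilon$, where the constant $\kappa(\varepsilon)\ge2\varepsilon^2$ is optimal. The condition $h_nL_n=o(n)$ on that event is necessary and sufficient for the mistakes to remain sparse under every noisy observation of the process. For horizons with $h_{n+h_n}\sim h_n$ we also determine, to first order and path by path, the largest weighted number of mistakes that noisy observation can cause.

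**1. Introduction.** A sequence of discrete outcomes is drawn from a measure $\mu$. An agent who believes that it is drawn from $\tilde\mu$ sees the outcomes one at a time and forecasts by Bayes' rule. Write $P_n$ for the history up to date $n$, and assume that $L_n=\log(\mu(P_n)/\tilde\mu(P_n))$ is finite. We ask what the growth of $L_n$ says about how often the forecasts are wrong and how far ahead they can be trusted.

There are two classical answers. If $L_n$ is almost surely bounded, forecasts of the entire future become accurate (Blackwell and Dubins 1962). If only $L_n=o(n)$, then for each fixed $l$ the forecasts of the next $l$ outcomes are accurate outside a set of dates of density zero. This is the main theorem of Lehrer and Smorodinsky (1996). Its conclusion, almost weak merging (AWM), relaxes the weak merging of Kalai and Lehrer (1994). The theorem gives no rate, and it treats $L_n\sim\log n$ and $L_n\sim n/\log n$ alike. Its authors also noted that the hypothesis is not necessary for AWM.

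Theorem 1 below covers the range between these two answers. Let the forecast at date $n$ concern the next $h_n$ outcomes, where $h_n$ is deterministic and nondecreasing. Almost surely on the event $L_n\to\infty$, the number of $\varepsilon$-mistakes up to date $N$ is at most $(1+o(1))h_NL_N/\kappa(\varepsilon)$. Here $\kappa$ is the optimal function in Pinsker's inequality. So at almost all dates the agent can look $o(n/L_n)$ steps ahead.

The same bound holds for an observer who receives only noisy signals of the outcomes. In this form it has two converses, which apply to each given pair $(\mu,\tilde\mu)$. For horizons with $h_{n+h_n}/h_n\to1$, Theorem 2 gives the worst case over observers of the number of mistakes, weighted by $1/h_n$, with its exact leading constant. For all nondecreasing horizons, Theorem 3 shows that the following are equivalent:

- $h_nL_n=o(n)$ almost surely on the event $L_n\to\infty$;
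- the mistakes of every observer are sparse;
- the mistakes remain sparse whenever $\tilde\mu$ is mixed with another belief (at least two outcomes being available at each date).

The same theorem treats bounds on the number of mistakes other than $o(N)$. For constant horizons it shows that the hypothesis of Lehrer and Smorodinsky is exactly the condition for AWM to be robust. It also shows that their Corollary 2 is false as stated, and it refutes two conjectures of Ryabko and Hutter (2006).

Most earlier quantitative work concerns one-step forecasts. Gossner and Tomala (2008) bound the expected average error by relative entropy. Ryabko and Hutter (2006) assume a deterministic bound on $L_n$. Hutter and Muchnik (2007) and Lattimore, Hutter and Sunehag (2013) give high-probability bounds when $\tilde\mu$ puts positive weight on $\mu$. Fixed longer horizons appear in Lattimore and Hutter (2014) and in Huttegger, Walsh and Zaffora Blando (2025). Noguchi (2015) answers a different question, namely which sets of measures one belief can learn.

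Closest to Theorem 1 is the pathwise bound on one-step Rényi divergences in Vovk (2009, Theorem 2), which develops Vovk (1987) and Fujiwara (2008). We use their supermartingale, and for a constant horizon Theorem 1 is a short step from their work. To our knowledge, the extension to growing horizons with no loss in the constant, its validity for all observers, and the two converses are new. The idea of spoiling a belief with a measure that fits the data better but errs at chosen dates appears in Lehrer and Smorodinsky (1996, Example 1) and Ryabko and Hutter (2006, §4).

Section 2 contains the definitions, the quantitative results and examples. They are proved in §3. Section 4 gives the necessary and sufficient condition.

**2. Definitions and main results.** Let $\Omega=X_1\times X_2\times\cdots$ carry the product $\sigma$-field, where each $X_n$ is finite or countable and has at least two elements. Let $P_n=P_n(\omega)$ be the cylinder determined by $\omega_1,\dots,\omega_n$, with $P_0=\Omega$. Let $\mathscr F_n$ be the $\sigma$-field generated by these cylinders.

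We fix probability measures $\mu,\tilde\mu$ such that $\tilde\mu(P)>0$ for every cylinder $P$ with $\mu(P)>0$. This only says that the agent's forecasts are defined almost surely. Unless stated otherwise, expectations and "a.s." refer to $\mu$.

REMARK 1. Any filtration by countable partitions fits this setting. Take $X_n$ to be the set of atoms of the $n$th partition, adding an unused symbol if necessary. Likelihood ratios and forecasts are unchanged.

DEFINITION 1. Let $L_n=\log(\mu(P_n)/\tilde\mu(P_n))$, with $L_n=-\infty$ if $\mu(P_n)=0$. Put
$$L_n^*=\max_{0\le k\le n}L_k\ge0,\qquad S=\{\sup_nL_n=\infty\}.$$

It is standard that $\mu(S)=0$ if and only if $\mu\ll\tilde\mu$.

DEFINITION 2. A *horizon* is a deterministic nondecreasing sequence $h=(h_n)_{n\ge1}$ of positive integers. The *error* at date $n$ is
$$D_n=D_n(\mu,\tilde\mu)=\sup_{A\in\mathscr F_{n+h_n}}|\mu(A|P_n)-\tilde\mu(A|P_n)|.$$
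Date $n$ is an *$\varepsilon$-mistake* if $D_n>\varepsilon$. The number of mistakes and their weighted number are
$$M_N(\varepsilon)=\sum_{n=1}^N\mathbf 1\{D_n>\varepsilon\},\qquad W_N(\varepsilon)=\sum_{n=1}^N\frac{\mathbf 1\{D_n>\varepsilon\}}{h_n}.$$

Our assumption on cylinders gives $D_n<1$ a.s.

DEFINITION 3 (Lehrer and Smorodinsky). A set of dates is *sparse* if it has density zero, and *full* if its complement is sparse. The belief $\tilde\mu$ *almost weakly merges* to $\mu$ if $M_N(\varepsilon)=o(N)$ a.s. for every constant horizon and every $\varepsilon>0$.

For $p,q\in[0,1]$ let $K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual conventions. Define
$$\kappa(d)=\min\{K(p,q):|p-q|=d\},\qquad 0\le d<1.$$
This function goes back to Vajda (1970); see also Fedotov, Harremoës and Topsøe (2003).

By symmetry we may require $p-q=d$. Since $K$ is jointly convex, $\kappa$ is convex, and restricting to $p,q\in(0,1)$ does not change the infimum. Pinsker's inequality and the choices $p=1$ and $p=1/2$ give
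$$2d^2\le\kappa(d)\le-\log(1-d),\qquad \kappa(d)\sim2d^2\ \text{ as }d\to0.\tag{1}$$
In particular, $\kappa$ is continuous and increasing. Our first result is the following.

THEOREM 1. *Let $h$ be any horizon.*

(i) *For each $\eta\in(0,1)$ there are a constant $C_\eta$, depending only on $\eta$, and a random variable $\xi\ge0$ with $Ee^{\xi/2}\le2$, such that a.s., for all $N$,*
$$(1-\eta)\sum_{n:\,n+h_n\le N}\frac{\kappa(D_n)}{h_n}\le L_N^*+C_\eta\xi.$$

(ii) *For each $\varepsilon\in(0,1)$,*
$$\limsup_{N\to\infty}\frac{M_N(\varepsilon)}{h_NL_N}\le\frac1{\kappa(\varepsilon)}\qquad\text{a.s. on }S.$$

The next lemma covers the complement of $S$ and compares $L_n$ with $L_n^*$. Its first part is the local form of the Blackwell–Dubins theorem.

LEMMA 1. (i) *Almost surely outside $S$, $L_n$ has a finite limit and $D_n\to0$ for every horizon.*

(ii) *Almost surely on $S$, $L_n/L_n^*\to1$. In particular, $L_n\to\infty$.*

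COROLLARY 1. *Let $h$ be a horizon. Suppose that for almost every $\omega$ there is a full set $\mathbb N'$ with*
$$\liminf_{n\in\mathbb N'}\left(\frac{\tilde\mu(P_n)}{\mu(P_n)}\right)^{h_n/n}\ge1.\tag{2}$$
*Then for every $\varepsilon>0$ the $\varepsilon$-mistakes at horizon $h$ form a sparse set a.s.*

For constant horizons this is Theorem 1 of Lehrer and Smorodinsky.

EXAMPLE 1. Let $h_n\equiv l$ and $0<q<p<1$. Under both measures the outcomes are independent bits. Under $\mu$ each has parameter $p$. Under $\tilde\mu$ the parameter is $q$ at multiples of $l$ and $p$ elsewhere. Then $D_n=p-q$ for every $n$, and $L_N\sim NK(p,q)/l$ a.s. Hence no function that exceeds $\kappa$ at some point of $(0,1)$ can replace it in either part of Theorem 1.

The example concerns one special pair. To see what the bound means for an arbitrary pair, we let the information vary.

DEFINITION 4. An *observer* consists of a probability space $(U,\lambda)$ of noise and measurable signals $Y_n=Y_n(\omega_1,\dots,\omega_n,u)$, each with countably many values. Let $\nu$ and $\tilde\nu$ be the laws of $Y=(Y_1,Y_2,\dots)$ under $\mu\times\lambda$ and $\tilde\mu\times\lambda$. A superscript $Y$ marks a quantity defined for the pair $(\nu,\tilde\nu)$ and evaluated at $Y$. For such quantities "a.s." refers to $\mu\times\lambda$.

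Delayed, partial and noisy monitoring are all included. Summing over cylinders of $\Omega$ shows that $(\nu,\tilde\nu)$ inherits our positivity assumption. By Lemma 1 and Lemma 3 below, every observer makes finitely many $\varepsilon$-mistakes a.s. outside $S$. On $S$ the worst case is as follows.

THEOREM 2. *Let $\varepsilon\in(0,1)$, and let $h$ be a horizon with $h_{n+h_n}/h_n\to1$. Put $H_N=\sum_{n=1}^N1/h_n$ and*
$$G_N=\min_{0\le n\le N}\left\{\frac{L_n^*}{\kappa(\varepsilon)}+H_N-H_n\right\}.$$

(i) *For every observer, $\limsup_NW_N^Y(\varepsilon)/G_N\le1$ a.s. on $S\times U$.*

(ii) *For every $\eta\in(0,1)$ there are an observer and a set $U_0\subset U$ with $\lambda(U_0)=1-\eta$ such that $\liminf_NW_N^Y(\varepsilon)/G_N\ge1-\eta$ a.s. on $S\times U_0$.*

The condition on $h$ holds for constant horizons and for $h_n=\lceil n^a\rceil$ with $0<a<1$. Nothing is assumed about the growth of $L_n$.

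COROLLARY 2. *Let $h_n\equiv l$ and $\varepsilon\in(0,1)$. Suppose that $L_n/n\to r$ a.s. for a constant $r\in(0,\infty)$. Then the $\varepsilon$-mistakes of every observer have upper density at most $\min\{1,lr/\kappa(\varepsilon)\}$ a.s. No smaller number has this property.*

EXAMPLE 2. Let $\mu$ be an i.i.d. Bernoulli measure with parameter $p\in(0,1)$, and let $\tilde\mu$ be the uniform mixture over parameters. After $k$ ones in $n$ trials,
$$e^{L_n}=(n+1)\binom nkp^k(1-p)^{n-k}.$$
Stirling's formula and the law of the iterated logarithm give $L_n\sim\frac12\log n$ a.s. For one-step forecasts, the worst-case number of mistakes in Theorem 2 is therefore $G_N\sim(\log N)/(2\kappa(\varepsilon))$. By Theorem 3 below, the mistakes of all observers are sparse at horizon $h$ exactly when $h_n=o(n/\log n)$.

**3. Proofs.** We start with an inequality for probability vectors $\pi,\tilde\pi$ on a countable set whose total variation distance $d$ is less than 1. For $\theta\in(0,1)$, their Rényi divergence of order $1-\theta$ is
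$$R_\theta(\pi,\tilde\pi)=-\frac1\theta\log\sum_i\pi_i^{1-\theta}\tilde\pi_i^{\theta}.$$

LEMMA 2. *For every $\eta\in(0,1)$ there is $\theta\in(0,1/2]$ such that $R_\theta(\pi,\tilde\pi)\ge(1-\eta)\kappa(d)$ for all such $\pi,\tilde\pi$.*

PROOF. Pool the indices with $\pi_i>\tilde\pi_i$, and pool the remaining ones. This preserves $d$ and, by Hölder's inequality, does not increase $R_\theta$. So we may assume $\pi=(p,1-p)$ and $\tilde\pi=(q,1-q)$, and write $R_\theta(p,q)$. We use three known facts.

(a) $R_\theta(p,q)$ increases to $K(p,q)$ as $\theta\downarrow0$. Indeed, $e^{-R_\theta}$ is the power mean of order $\theta$ of $\tilde\pi_i/\pi_i$ under $\pi$.

(b) $R_\theta\ge2(1-\theta)d^2$ (Gilardoni 2010). To check this, let $(v,1-v)$ be proportional to $(\pi_i^{1-\theta}\tilde\pi_i^\theta)_i$. Then
$$\theta R_\theta=(1-\theta)K(v,p)+\theta K(v,q)\ge2(1-\theta)(v-p)^2+2\theta(v-q)^2\ge2\theta(1-\theta)d^2.$$

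(c) For $\theta\le1/2$, $R_\theta\ge-\log(1-d^2)\ge\kappa(d)-\log2$. This follows from (a), (1) and
$$\Big(\sum_i\sqrt{\pi_i\tilde\pi_i}\Big)^2\le\sum_i\min(\pi_i,\tilde\pi_i)\sum_i\max(\pi_i,\tilde\pi_i)=(1-d)(1+d).$$

Suppose that the lemma fails. Then there are $\theta_j\downarrow0$ and $(p_j,q_j)\to(p,q)$ such that $d_j=|p_j-q_j|\in(0,1)$ and
$$R_{\theta_j}(p_j,q_j)<(1-\eta)\kappa(d_j).$$
If $d_j\to0$, this contradicts (b) and (1). If $d_j\to1$, then (c) gives both $\kappa(d_j)\to\infty$ and $\eta\kappa(d_j)<\log2$, which is impossible.

Thus $d=|p-q|\in(0,1)$. By (a) and continuity, $R_\theta(p,q)\le(1-\eta)\kappa(d)$ for each fixed $\theta$. Letting $\theta\downarrow0$ gives $K(p,q)<\kappa(d)$, contrary to the definition of $\kappa$. □

The next lemma compares the observer's evidence against $\tilde\mu$ with the evidence in the outcomes themselves. Its error term depends on the level reached and not on the date, which matters when $L_n$ grows slowly.

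LEMMA 3. *For every observer, a.s. on the event $L_n^{*Y}\to\infty$ we have $\liminf_nL_n/L_n^{*Y}\ge1$.*

PROOF. For an integer $m\ge1$ let
$$\tau=\inf\{n:L_n^Y\ge m\},\qquad\sigma=\inf\{n\ge\tau:L_n\le m-2\log m\}.$$
The event $\{\tau<\infty\}$ is a disjoint union of signal cylinders $Q$ with $\tilde\nu(Q)\le e^{-m}\nu(Q)$. Hence $(\tilde\mu\times\lambda)(\tau<\infty)\le e^{-m}$.

For fixed $u$, the set $\{\omega:\sigma=n\}$ is a union of cylinders $P$ of length $n$ with $\mu(P)\le e^mm^{-2}\tilde\mu(P)$. Sum over $n$ and integrate over $u$ to get
$$(\mu\times\lambda)(\sigma<\infty)\le e^mm^{-2}(\tilde\mu\times\lambda)(\tau<\infty)\le m^{-2}.$$
By the Borel–Cantelli lemma, a.s. for all large $m$ and all $n$, the inequality $L_n^{*Y}\ge m$ implies $L_n>m-2\log m$. Take $m=\lfloor L_n^{*Y}\rfloor$. □

PROOF OF LEMMA 1. Part (ii) is Lemma 3 for the observer $Y_n=\omega_n$.

For (i), the process $Z_n=e^{-L_n}$ is a positive supermartingale. It therefore has a finite limit a.s., and the limit is positive outside $S$. So $\Delta_n=1-\inf_{t\ge n}Z_t/Z_n\in[0,1]$ tends to 0 a.s. outside $S$. For $n\ge m$,
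$$D_n=E\big[(1-Z_{n+h_n}/Z_n)^+\,\big|\,\mathscr F_n\big]\le E\Big[\sup_{k\ge m}\Delta_k\,\Big|\,\mathscr F_n\Big].$$
By martingale convergence, $\limsup_nD_n\le\sup_{k\ge m}\Delta_k$ a.s. Let $m\to\infty$. □

PROOF OF THEOREM 1. Take $\theta$ from Lemma 2. Let $R_n$ be the divergence $R_\theta$ between $\mu(\cdot|P_n)$ and $\tilde\mu(\cdot|P_n)$ on the cylinders of length $n+h_n$. It is $\mathscr F_n$-measurable and a.s. finite, and
$$R_n\ge(1-\eta)\kappa(D_n),\qquad E[Z_{n+h_n}^\theta|\mathscr F_n]=Z_n^\theta e^{-\theta R_n}.\tag{3}$$

The forecast windows $(n,n+h_n]$ overlap. We extract disjoint ones by systematic sampling (Madow 1949). Let $H_n=\sum_{k=1}^n1/h_k$. For $\varphi\in[0,1)$, call $n$ *selected* if $(H_{n-1},H_n]$ meets $\varphi+\mathbb Z$. The set of $\varphi$ for which a given $n$ is selected has Lebesgue measure $1/h_n$.

If $n<m$ are both selected, then $(H_{n-1},H_m]$ contains two points of $\varphi+\mathbb Z$. Since $h$ is nondecreasing,
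$$1<H_m-H_{n-1}\le\frac{m-n+1}{h_n}.$$
Hence $m\ge n+h_n$, so the selected windows are disjoint.

Fix $\varphi$ and list the selected dates as $n_1<n_2<\cdots$; the list may be finite or empty. Put $s_0=0$, $s_k=n_k+h_{n_k}$, and
$$V_k=Z_{s_k}^\theta\exp\Big(\theta\sum_{i=1}^kR_{n_i}\Big).$$
The process $Z_n^\theta$ is a supermartingale, and $s_{k-1}\le n_k$. Conditioning first on $\mathscr F_{n_k}$ and using (3), we obtain $E[V_k|\mathscr F_{s_{k-1}}]\le V_{k-1}$.

Let $\xi_\varphi=\log\sup_kV_k$. Since $V_0=1$, we have $\xi_\varphi\ge0$. The maximal inequality for nonnegative supermartingales gives $\mu(\xi_\varphi>x)\le e^{-x}$, and so $Ee^{\xi_\varphi/2}\le2$.

Given $N$, let $k$ be the largest index with $s_k\le N$. Then
$$\sum_{\substack{n\text{ selected}\\ n+h_n\le N}}R_n=L_{s_k}+\frac{\log V_k}{\theta}\le L_N^*+\frac{\xi_\varphi}{\theta}.\tag{4}$$
This holds for every $\varphi$ and $N$, at every $\omega$ all of whose cylinders have positive $\mu$-measure. The function $\xi_\varphi(\omega)$ is jointly measurable, being a countable supremum of measurable functions. Put $\xi=\int_0^1\xi_\varphi\,d\varphi$. Jensen's inequality and Fubini's theorem give $Ee^{\xi/2}\le2$. Integrating (4) over $\varphi$ yields
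$$\sum_{n+h_n\le N}\frac{R_n}{h_n}\le L_N^*+\frac\xi\theta.$$
Together with (3), this proves (i) with $C_\eta=1/\theta$.

For (ii), consider the dates with $n\le N<n+h_n$, and let $n'$ be the first of them. There are at most $h_{n'}$ such dates, each of weight at most $1/h_{n'}$. So (i) gives
$$W_N(\varepsilon)\le\frac{L_N^*+C_\eta\xi}{(1-\eta)\kappa(\varepsilon)}+1\qquad\text{for all }N.\tag{5}$$
Now use $M_N(\varepsilon)\le h_NW_N(\varepsilon)$ and Lemma 1(ii), and let $\eta\to0$ along a sequence. □

PROOF OF COROLLARY 1. Outside $S$, use Lemma 1(i). On $S$, condition (2) and Lemma 1(ii) give $h_nL_n^*/n\to0$ along $\mathbb N'$. For every large $N$ the full set $\mathbb N'$ contains some $n\in[N,2N]$, and $h_NL_N^*/N\le2h_nL_n^*/n$. Hence $h_NL_N/N\to0$, and Theorem 1(ii) applies. □

Both converses rest on the following link between mixtures and observers.

LEMMA 4. *Let $\chi$ be a probability measure on $\Omega$ and let $\alpha\in(0,1)$. Put $\nu=\alpha\mu+(1-\alpha)\chi$ and $\tilde\nu=\alpha\tilde\mu+(1-\alpha)\chi$.*

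(i) *$(\nu,\tilde\nu)$ is the pair of the observer who, according to an unseen independent lottery, is shown $\omega$ with probability $\alpha$ and an independent sample from $\chi$ otherwise.*

(ii) *$D_n(\nu,\tilde\nu)-D_n(\mu,\tilde\nu)\to0$ $\mu$-a.s.*

(iii) *$D_n(\mu,\tilde\nu)-D_n(\mu,\chi)\to0$ $\mu$-a.s. on the event $\tilde\mu(P_n)/\chi(P_n)\to0$.*

PROOF. For (i), let the noise consist of the lottery and the sample.

The log-likelihood ratio of the pair $(\mu,\nu)$ is at most $\log(1/\alpha)$. By Lemma 1(i), $D_n(\mu,\nu)\to0$ $\mu$-a.s., and (ii) follows from the triangle inequality.

Finally, $\tilde\nu(\cdot|P_n)$ is a convex combination of $\tilde\mu(\cdot|P_n)$ and $\chi(\cdot|P_n)$. The weight of the first is $\alpha\tilde\mu(P_n)/\tilde\nu(P_n)$, which tends to 0 on the event in (iii). The triangle inequality gives (iii). □

Given a horizon, set $t_1=1$ and $t_{k+1}=t_k+h_{t_k}$. Call $J_k=\{t_k,\dots,t_{k+1}-1\}$ the $k$th *period*. Then
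$$n<t_{k+1}\le n+h_n\qquad\text{for all }n\in J_k.\tag{6}$$
Thus a disagreement about the single date $t_{k+1}$ affects every forecast of period $k$.

A *schedule* is a sequence of $\mathscr F_{t_k}$-measurable variables $a_k\in\{0,1\}$. Period $k$ is *active* if $a_k=1$. We write $A_k=a_1+\dots+a_k$ and $A_0=0$.

PROOF OF THEOREM 2. Write $\kappa=\kappa(\varepsilon)$. The weight $w_k=\sum_{n\in J_k}1/h_n$ of period $k$ lies between $h_{t_k}/h_{t_{k+1}}$ and 1. So $w_k\to1$ and $H_N\to\infty$. For $m\le N$ we have $G_N\ge\min\{L_m^*/\kappa,\,H_N-H_m\}$. Hence $G_N\to\infty$ on $S$.

(i) Fix $\delta>0$. Apply (5) to the pair $(\nu,\tilde\nu)$ with $\eta$ small, and use Lemma 3. This gives an a.s. finite random variable $C$ such that
$$W_n^Y(\varepsilon)\le(1+\delta)L_n^*/\kappa+C\qquad\text{for all }n\ge0.$$
Also $W_N^Y(\varepsilon)\le W_n^Y(\varepsilon)+H_N-H_n$ for $n\le N$. Therefore $W_N^Y(\varepsilon)\le(1+\delta)G_N+C$. Let $N\to\infty$ and then $\delta\to0$.

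(ii) By continuity of the function $\kappa$, we can choose $0<q<p<1$ and a number $c$ with
$$p-q>\varepsilon,\qquad\kappa\le K(p,q)<c<\frac\kappa{1-\eta}.$$
Put $m_k=\lfloor L_{t_k}^*/c\rfloor$, and let $a_k=1$ exactly when $A_{k-1}<m_k$. Since $m_k$ is nonnegative and nondecreasing, induction gives $A_k=\min\{A_{k-1}+1,m_k\}$. Thus
$$A_k=\min\Big\{k,\ \min_{1\le j\le k}(m_j+k-j)\Big\}.$$

Let $N\in J_k$. Then $G_N\le H_N\le k$, and for $1\le j\le k$,
$$G_N\le\frac{L_{t_j}^*}{\kappa}+k-j+1\le\frac c\kappa(m_j+k-j+2).$$
Consequently,
$$G_N\le\frac c\kappa(A_k+2).\tag{7}$$
In particular, $A_k\to\infty$ on $S$.

Now attach a coin to each date. Let $\Omega'=\prod_n(X_n\times\{0,1\})$, with cylinders $P_n'$. Let $\mu'$ and $\tilde\mu'$ be the products of $\mu$ and $\tilde\mu$ with i.i.d. coins of parameter $p$. Their log-likelihood ratio is still $L_n$.

Define $\chi$ on $\Omega'$ as follows. Draw $\omega$ from $\mu$. Given $\omega$, toss independent coins, with parameter $q$ at the dates $t_{k+1}$ for which $a_k(\omega)=1$ and with parameter $p$ at all other dates.

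Take the observer of Lemma 4 for $\mu',\tilde\mu',\chi$ and $\alpha=1-\eta$. It is also an observer of the original process, with the coins counted as noise. Let $U_0$ be the event that the lottery shows the true sequence. Given $U_0$, the signal sequence has law $\mu'$, so we argue $\mu'$-a.s. on the event $\omega\in S$.

Under $\chi$, the parameter of each coin depends only on earlier outcomes. So for $n\in J_k$, the quantity $\log(\mu'(P_n')/\chi(P_n'))$ is a sum of $A_{k-1}$ log-likelihood ratios of coins. Given $\omega$, these terms are i.i.d. under $\mu'$, bounded, and of mean $K(p,q)$. The strong law, the bound $cA_{k-1}\le L_n^*$ and Lemma 1(ii) give
$$\log\frac{\chi(P_n')}{\tilde\mu'(P_n')}=L_n-(K(p,q)+o(1))A_{k-1}\ge\Big(1-\frac{K(p,q)}c-o(1)\Big)L_n^*\to\infty.$$
By Lemma 4, $D_n^Y-D_n(\mu',\chi)\to0$.

Suppose that $n$ lies in an active period $J_k$. Given $P_n'$, the coin at date $t_{k+1}$ has parameter $p$ under $\mu'$ and $q$ under $\chi$. By (6), $D_n(\mu',\chi)\ge p-q>\varepsilon$. So all sufficiently late dates in active periods are $\varepsilon$-mistakes of the observer. For $N\in J_k$ it follows that
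$$W_N^Y(\varepsilon)\ge\sum_{j<k}a_jw_j-O(1)=(1-o(1))A_k.$$
With (7), this gives $\liminf_N W_N^Y(\varepsilon)/G_N\ge\kappa/c>1-\eta$. □

PROOF OF COROLLARY 2. Here $\mu(S)=1$, $M_N^Y=lW_N^Y$ and $H_n=n/l$. Moreover, $L_n^*=rn+o(N)$ uniformly in $n\le N$, a.s. Hence $G_N/N\to\min\{r/\kappa(\varepsilon),1/l\}$, and Theorem 2 applies. □

**4. A characterization of robust merging.** For a single belief and a single filtration, merging does not force $L_n=o(n)$. Lehrer and Smorodinsky showed this for AWM. In the next example even the one-step relative entropy tends to zero, but the merging is fragile.

EXAMPLE 3. Let the outcomes be independent bits, with parameters
$$p_n=\frac1{(n+2)\log(n+2)}\ \text{ under }\mu,\qquad q_n=p_ne^{-n}\ \text{ under }\tilde\mu.$$
Then $K(p_n,q_n)\le np_n\to0$. Also $D_n\to0$ for every constant horizon, that is, $\tilde\mu$ weakly merges to $\mu$.

Since $\sum p_n=\infty$, a.s. $\omega_n=1$ infinitely often. At such dates $L_n=L_{n-1}+n$. By Lemma 1, $L_n$ is a.s. bounded below, so $\limsup L_n/n\ge1$.

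Let $\chi$ be i.i.d. with parameter $1/4$. Under $\mu$ the ones have frequency zero, so $\chi(P_m)=(3/4)^me^{-o(m)}$ a.s. If $n$ is large, $\omega_n=1$ and $n\le m\le2n$, then
$$\tilde\mu(P_m)\le e^{-n},\qquad\chi(P_m)\ge e^{-0.6n}.$$
Throughout $[n,2n]$, the belief $(\tilde\mu+\chi)/2$ therefore gives probability close to $1/4$ to a one at the next date. The true probability tends to zero. So this mixture does not almost weakly merge to $\mu$.

We now show that such a $\chi$ exists whenever $L_n$ grows too fast. We also allow finer bounds than $o(N)$ on the number of mistakes.

DEFINITION 5. A *scale* is a nondecreasing unbounded sequence $b$ of positive integers with $b_n\le n$ and $\sup_nb_{2n}/b_n<\infty$. The belief $\tilde\mu$ *$(h,b)$-merges* to $\mu$ if, at horizon $h$, $M_N(\varepsilon)=o(b_N)$ a.s. for every $\varepsilon>0$.

As in Lehrer and Smorodinsky (1996), $\tilde\mu$ is a *grain* of $\rho$ if $\rho=\alpha\tilde\mu+(1-\alpha)\chi$ for some $\alpha\in(0,1]$ and some probability measure $\chi$.

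PROPOSITION 1. *Let $h$ be a horizon and $b$ a scale. Suppose that $S\cap\{\limsup_n h_nL_n/b_n>0\}$ has positive probability. Then there is a probability measure $\chi$ such that, for every $\alpha\in(0,1)$, the belief $\alpha\tilde\mu+(1-\alpha)\chi$ fails to $(h,b)$-merge to $\mu$.*

PROOF. Replacing $h_n$ by $\min\{h_n,n\}$ can only decrease the errors. It also preserves the hypothesis, because $b_n\le n$ and $L_n\to\infty$ a.s. on $S$. So assume $h_n\le n$. Choose $\gamma\in(0,1)$ such that
$$B=\{L_n\to\infty\}\cap\{h_nL_n\ge\gamma b_n\text{ infinitely often}\}$$
has positive probability.

*The schedule.* Period 1 is inactive. In an inactive period $J_k$, look for the first date $n$ with
$$h_nL_n\ge\gamma b_n\quad\text{and}\quad L_n\ge A_k+1.$$
If there is none, period $k+1$ is inactive. If there is one, call it a *trigger*. The next $\lceil b_n/h_n\rceil$ periods are then active, and the period after them is inactive.

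By the end of such a run, the total number of active periods is at most $A_k+1+b_n/h_n\le2L_n/\gamma$. Each run begins after its trigger, so
$$A_j\le\frac2\gamma L_{t_j}^*\qquad\text{for all }j\ge1.\tag{8}$$
On $B$ there are infinitely many triggers. Otherwise $A_k$ would be bounded and all late periods would be inactive, and the definition of $B$ would supply another trigger.

*The measure $\chi$.* For a history $x$ of length $t-1$, let $\mu_t(\cdot|x)$ be the law of the next outcome under $\mu$, chosen arbitrarily if $x$ is $\mu$-null. Since $X_t$ has at least two elements, there is a symbol $g(x)\in X_t$ with $\mu_t(g(x)|x)\le1/2$.

Put $\delta=1-e^{-\gamma/4}$. Let $\chi$ have the same transition probabilities as $\mu$, except at the dates $t=t_{k+1}$ with $a_k=1$. At those dates put
$$\chi_t(y|x)=(1-\delta)\mu_t(y|x)+\delta\,\mathbf 1\{y=g(x)\}.$$
For $n\in J_k$, inequality (8) gives
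$$\chi(P_n)\ge(1-\delta)^{A_{k-1}}\mu(P_n)\ge e^{-L_n^*/2}\mu(P_n).$$
By Lemma 1(ii),
$$\frac{\tilde\mu(P_n)}{\chi(P_n)}\le e^{-L_n+L_n^*/2}\to0\qquad\text{a.s. on }S.\tag{9}$$

*The mistakes.* Let $n$ lie in an active period $J_k$, and put $t=t_{k+1}$. Given $P_n$, the measures $\mu$ and $\chi$ agree up to date $t-1$. By (6), the event $F=\{\omega_t=g(\omega_1,\dots,\omega_{t-1})\}$ belongs to $\mathscr F_{n+h_n}$. Moreover,
$$\chi(F|P_n)-\mu(F|P_n)=\delta\,(1-\mu(F|P_n))\ge\delta/2.$$
By (9) and Lemma 4(iii), a.s. on $B$ every sufficiently late date in an active period is a $\delta/4$-mistake of $\alpha\tilde\mu+(1-\alpha)\chi$.

Now let $n\in J_k$ be a trigger. Its run starts at $t_{k+1}\le2t_k\le2n$. Each period of the run has length at least $h_n$, so the run contains at least $b_n$ dates. The first $b_n$ of them lie in $(n,3n]$. Thus, a.s. on $B$, the mixture satisfies $M_{3n}(\delta/4)\ge b_n$ for infinitely many $n$. Since $b_{3n}/b_n$ is bounded, it does not $(h,b)$-merge to $\mu$. □

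Theorem 1 and Proposition 1 together give the characterization.

THEOREM 3. *For every horizon $h$ and every scale $b$, the following are equivalent.*

(a) *$h_nL_n/b_n\to0$ a.s. on $S$.*

(b) *For every observer, $\tilde\nu$ $(h,b)$-merges to $\nu$.*

(c) *Every probability measure of which $\tilde\mu$ is a grain $(h,b)$-merges to $\mu$.*

PROOF. Assume (a), and fix an observer and $\varepsilon\in(0,1)$. Where $L_n^{*Y}$ is bounded, Lemma 1(i) shows that $M_N^Y(\varepsilon)$ is a.s. bounded, hence $o(b_N)$. Where it is unbounded, Lemma 3 shows that a.s. $\omega\in S$ and $L_N^Y\le(1+o(1))L_N$. Theorem 1(ii), applied to $(\nu,\tilde\nu)$, then gives $M_N^Y(\varepsilon)=O(h_NL_N)=o(b_N)$. This proves (b).

Assume (b), and let $\rho=\alpha\tilde\mu+(1-\alpha)\chi$. If $\alpha=1$, use the observer $Y_n=\omega_n$. Otherwise use the observer of Lemma 4, for which $\tilde\nu=\rho$. The number of $n\le N$ with $D_n(\nu,\rho)>\varepsilon/2$ is $o(b_N)$ $\nu$-a.s., and hence $\mu$-a.s. By Lemma 4(ii), the same holds for the number of $n\le N$ with $D_n(\mu,\rho)>\varepsilon$. This proves (c).

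Finally, (c) implies (a) by Proposition 1, since $L_n$ is eventually positive a.s. on $S$. □

For $h_n=b_n=n$, condition (a) says that $\mu(S)=0$, which is the absolute continuity assumed by Blackwell and Dubins. Constant horizons give the other end of the range.

COROLLARY 3. *The hypothesis of Lehrer and Smorodinsky's Theorem 1, namely (2) with $h_n\equiv1$, is equivalent to each of the following.*

(i) *For every observer, $\tilde\nu$ almost weakly merges to $\nu$.*

(ii) *Every probability measure of which $\tilde\mu$ is a grain almost weakly merges to $\mu$.*

PROOF. By Lemma 1 and the proof of Corollary 1, the hypothesis is equivalent to $L_n/n\to0$ a.s. on $S$. Apply Theorem 3 with $b_n=n$ and each constant horizon. □

REMARK 2. Corollary 2 of Lehrer and Smorodinsky (1996) asserts AWM for every belief that has a weakly merging grain. Example 3 contradicts it. The published proof carries a lower bound on the ratio of two measures over to the ratio of their truncated products of transition probabilities, and this step is not valid. Their Theorems 1 and 2 do not use that corollary. Corollary 3 above gives the exact condition that the grain must satisfy.

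Example 3 also refutes the two conjectures that close §4 of Ryabko and Hutter (2006). They concern the mixture $(\tilde\mu+\chi)/2$ for arbitrary $\chi$. The first says that if the one-step errors of $\tilde\mu$ tend to zero a.s., then so do the average errors of the mixture. The second says that a.s. convergence of the average one-step relative entropy to zero passes to the mixture. In the example both hypotheses hold. The first conclusion fails, and by Pinsker's inequality so does the second.
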